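# SHARP CONVERGENCE RATES OF ADAPTIVE TRUST REGION METHODS WITH EXACT MODELS ON CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Zhang and Shen take the length of a line search step as the trust region radius. We ask how fast this radius allows a method to converge when the model is exact, so that the objective itself is minimized over the trust region. Let the objective be convex, with a bounded level set and Hölder smoothness of order $s>1$ ($s=2$ for a Lipschitz gradient, $s=3$ for a Lipschitz Hessian). If the radius is the length of an exact or Wolfe step along the negative gradient, then the gradient norm and the objective gap after $N$ iterations are $O(N^{-(3s-2)/2})$. This is the exponent of accelerated methods, although the iteration has no momentum and uses no problem constants. If the radius is $\|g\|^3/g^THg$ and $s>2$, the exponent is $2s-3$. The bounds do not depend on the dimension. Both exponents are sharp in the worst case, the first already in two variables and the second in one.

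**Keywords.** Adaptive trust region method, convex optimization, line search, ball-proximal method, convergence rate.

## 1. INTRODUCTION

The progress of a trust region method is limited by the error of its model and by the rule that selects its radius. This paper studies the second limitation separately. We consider the problem
$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$
where $f$ is convex and continuously differentiable. Our notation is as follows:

- $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and, when it exists, $H_k=\nabla^2f(x_k)$;
- $\gamma_k=\|g_k\|$ and $u_k=-g_k/\gamma_k$, where the norm is Euclidean;
- $X^*$ is the solution set and $f^*$ is the optimal value;
- $R_k=\operatorname{dist}(x_k,X^*)$ and $R=R_0$.

Sartenaer [13] obtained an initial radius from trials along the negative gradient. Shi, Zhang and Shen [14] start every iteration with the radius
$$\alpha_k=-\frac{g_k^Tq_k}{q_k^T\hat B_kq_k}\|q_k\|, \tag{2}$$
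where $q_k$ is a descent direction and $\hat B_k$ is the model Hessian $B_k$, shifted if necessary. This is the length of the exact line search step along $q_k$ for a quadratic model. They prove global convergence, and they study fast local convergence for $q_k=-B_k^{-1}g_k$. For the simplest choice, $q_k=-g_k$, they report good numerical results but give no rate.

On convex functions, trust region methods with quadratic models have the rate $O(N^{-1})$ when the gradient is Lipschitz [6]. Sirotenko [15] recently proved the rate $O(N^{-(1+\nu)})$ for the classical method when the Hessian is $\nu$-Hölder. Such estimates combine the effects of the model and of the radius.

With an exact model one obtains the ball-proximal iteration of Carmon et al. [3] and Gruntkowska et al. [7]. Its speed is then determined by the radius rule, and a radius of at least $R$ would solve (1) in one step. The closest work to ours is that of Richtárik and Li [12], who analyze constant and geometric radii and radii based on the gradient or on the objective gap. For $\alpha_k=t\|g_k\|$ they obtain $f_N-f^*\le R^2/(4tN)$. If the gradient is $L$-Lipschitz, an exact line search step has length at least $\|g_k\|/L$. This suggests the rate $O(N^{-1})$ for the line search radius as well.

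We show that the true rate is much faster and improves with the smoothness order $s$ of $f$. The worst-case error has order $N^{-\theta}$, with the following exponents.

| Radius | $\theta$ | $s=2$ | $s=3$ | $s=4$ | $s=5$ |
|---|---|---|---|---|---|
| line search on $f$ along $-g_k$ ($s>1$) | $(3s-2)/2$ | 2 | 7/2 | 5 | 13/2 |
| (2) with $q_k=-g_k$, $\hat B_k=H_k$ ($s>2$) | $2s-3$ | – | 3 | 5 | 7 |

For $1<s\le2$ and for integer $s$, the first row is the optimal exponent, in high dimension, of methods that use derivatives of order less than $s$ [1, 2, 8–10]. Those methods rely on extrapolation. Here one monotone iteration without memory attains the same exponent for every $s$. Each of our iterations minimizes $f$ over a ball, so the results describe the radius rule and are not bounds on derivative evaluations.

The proof is geometric. If the gradient norm hardly changes over a few steps of comparable length, then $f$ is almost affine on a thin triangle. The line search detects a change of slope just outside this triangle. Smoothness then forces the triangle to be wide, and hence the steps to be long.

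Section 2 gives the algorithm and the local estimates. Sections 3 and 4 treat global convergence and the convergence rate. Section 5 contains the worst-case examples, and Section 6 concludes.

## 2. THE ALGORITHM AND SOME PROPERTIES

Fix $c\in(0,1]$. We consider two rules for the radius $\alpha_k>0$:
$$\nabla f(x_k+c^{-1}\alpha_ku_k)^Tu_k\ge-(1-c)\gamma_k, \tag{L}$$
$$\alpha_k\ge \frac{c\,\gamma_k}{u_k^TH_ku_k}. \tag{Q}$$
If the denominator in (Q) vanishes, we take $\alpha_k=+\infty$ instead of shifting $H_k$.

**Algorithm (E).**

*Step 0.* Choose $x_0$ and one of the two rules. Set $k:=0$.

*Step 1.* If $g_k=0$, stop. Otherwise choose $\alpha_k$ satisfying the rule.

*Step 2.* Let $x_{k+1}$ minimize $f(x)$ subject to $\|x-x_k\|\le\alpha_k$. Set $k:=k+1$ and go to Step 1.

No ratio test is needed, because the model is exact. We suppose that $g_0\ne0$, and we keep the sequence constant after termination. Our assumptions are the following.

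**(H1).** The function $f$ is convex and continuously differentiable, and $\{x:f(x)\le f(x_0)\}$ is bounded.

**(H2).** Let $x^*$ be the solution nearest to $x_0$, and let $\Omega=\{x:\|x-x^*\|\le(1+2/c)R\}$. For some integer $\ell\ge1$, some $\nu\in(0,1]$ and some $M>0$, the derivative $D^\ell f$ exists on $\Omega$ and satisfies, in the operator norm,
$$\|D^\ell f(x)-D^\ell f(y)\|\le M\|x-y\|^\nu,\qquad x,y\in\Omega.$$
We put $s=\ell+\nu$. When (Q) is used, we require $s>2$.

Define
$$\beta=\frac{2(s-1)}s,\quad\theta=\frac{3s-2}2\quad\text{for (L)};\qquad \beta=\frac{s-1}{s-2},\quad\theta=2s-3\quad\text{for (Q)}.$$
In both cases $\theta=(s-1)(1+\beta)/\beta$. The constants $C,C_1,c_1,\delta_0$ below are positive and depend only on $s$ and $c$. The value of $C$ may change from line to line.

**Remark 2.1.** An exact line search satisfies (L) with $c=1$. By convexity, (L) also holds whenever $\alpha_k\ge ct_k$, where $t_k$ satisfies the Wolfe curvature condition $\nabla f(x_k+t_ku_k)^Tu_k\ge-(1-c)\gamma_k$. On a strictly convex quadratic, Algorithm (E) with the exact line search radius is the method TRS of [14] with $B_k=H_k$.

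The first lemma is known [7, 12]. We include its short proof.

**Lemma 2.2.** *Assume (H1). Then $f_k-f^*\le\gamma_kR_k$. If $g_{k+1}\neq0$, then*

1. *$x_{k+1}=x_k+\alpha_ku_{k+1}$;*
2. *$-\gamma_k\le\nabla f(x)^Tu_{k+1}\le-\gamma_{k+1}$ for $x\in[x_k,x_{k+1}]$, so that $\gamma_{k+1}\le\gamma_k$ and $f_k-f_{k+1}\ge\gamma_{k+1}\alpha_k$;*
3. *$\|x_{k+1}-x\|^2\le\|x_k-x\|^2-\alpha_k^2$ for all $x\in X^*$, so that $R_{k+1}\le R_k$ and $\alpha_k<R_k$.*

*Proof.* The first assertion follows from convexity. Part 1 is the optimality condition for Step 2. On $[x_k,x_{k+1}]$ the directional derivative is nondecreasing, is at least $-\gamma_k$ at $x_k$, and equals $-\gamma_{k+1}$ at $x_{k+1}$. This gives part 2. For $x\in X^*$, convexity gives $u_{k+1}^T(x-x_{k+1})\ge0$. Expanding $\|(x-x_{k+1})+\alpha_ku_{k+1}\|^2$ proves part 3. □

By part 1, each line search continues the line of the preceding step. The next lemma carries information about $f$ forward along a line.

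**Lemma 2.3.** *Let $j\ge0$ be an integer, $a>0$ and $\Lambda\ge1$. Suppose that $\varphi\in C^j[-a,\Lambda a]$ satisfies $|\varphi^{(j)}(t)-\varphi^{(j)}(0)|\le K|t|^\nu$, and that $|\varphi|\le\epsilon$ on $[-a,0]$. Put $E=Ka^{j+\nu}$. Then, with $C'$ depending only on $j$ and $\Lambda$,*
$$|\varphi(t)-\varphi(0)|\le C'(\epsilon t/a+E),\qquad 0\le t\le\Lambda a.$$
*If $j\ge1$, then also $a|\varphi'(0)|\le C'(\epsilon+E)$.*

*Proof.* Rescale so that $a=1$. The Taylor polynomial $P$ of degree $j$ at $0$ satisfies $|\varphi(t)-P(t)|\le E|t|^{j+\nu}$. Hence $|P|\le\epsilon+E$ on $[-1,0]$. All norms on the polynomials of degree at most $j$ are equivalent, so the coefficients of $P$ are bounded by a constant times $\epsilon+E$. Both assertions follow. □

We next show that a small radius at least doubles unless the gradient norm drops.

**Lemma 2.4.** *Assume (H1) and (H2). There is $c_1\in(0,1]$ such that, if $g_{k+1}\ne0$, $0<a\le\alpha_k$ and $Ma^{s-1}\le c_1\gamma_{k+1}$, then*
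$$\alpha_{k+1}\ge a\min\Big\{2,\ \frac{c_1\gamma_{k+1}}{\gamma_k-\gamma_{k+1}}\Big\}.$$
*The fraction is read as $+\infty$ if its denominator vanishes.*

*Proof.* Put $\epsilon=\gamma_k-\gamma_{k+1}$ and
$$\psi(t)=\nabla f(x_{k+1}+tu_{k+1})^Tu_{k+1}+\gamma_{k+1},\qquad -a\le t\le 2a/c.$$
By Lemma 2.2, these points lie in $\Omega$, $\psi(0)=0$, and $|\psi|\le\epsilon$ on $[-a,0]$. We apply Lemma 2.3 with $j=\ell-1$ and take $C_1\geq1$ sufficiently large. Under (Q), for any finite $\alpha_{k+1}$, we get
$$c\gamma_{k+1}\le\alpha_{k+1}\psi'(0)\le C_1\frac{\alpha_{k+1}}a(\epsilon+Ma^{s-1}). \tag{3}$$
This inequality holds for every $a\in(0,\alpha_k]$. Under (L) we have $c\gamma_{k+1}\le\psi(\alpha_{k+1}/c)$.

If $\alpha_{k+1}\ge2a$, there is nothing to prove. Otherwise either rule gives
$$c\gamma_{k+1}\le C_1\epsilon\,\alpha_{k+1}/a+2C_1Ma^{s-1}.$$
With $c_1=c/(4C_1)$, the last term is at most $c\gamma_{k+1}/2$. The assertion follows. □

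The following estimate determines the exponents. Put $W=\lceil8/c\rceil$.

**Lemma 2.5.** *Assume (H1) and (H2). There is $\delta_0\in(0,c_1/3]$ with the following property. Let $k\ge1$, $g_{k+W}\ne0$ and*
$$\delta:=1-\gamma_{k+W}/\gamma_{k-1}\le\delta_0.$$
*Suppose that $\sigma>0$ satisfies $M\sigma^{s-1}\le c_1\gamma_k$, and that*
$$\alpha_j\ge\max\{\sigma,\alpha_k/2\}\qquad\text{for } k-1\le j<k+W.$$
*Then $(\sigma/\alpha_k)^\beta\le C\delta$.*

*Proof.* Since $\delta\le1/3$, we have $\gamma_{k-1}\le2\gamma_k$.

*Rule (Q).* Take $a=\sigma(\sigma/\alpha_k)^{1/(s-2)}$. Then $a\le\sigma\le\alpha_{k-1}$ and $M\alpha_ka^{s-2}=M\sigma^{s-1}\le c_1\gamma_k$. Inequality (3), with $k-1$ in place of $k$, gives
$$\gamma_{k-1}-\gamma_k\ge c_1\gamma_k\,a/\alpha_k=c_1\gamma_k(\sigma/\alpha_k)^\beta.$$
The left side is at most $2\delta\gamma_k$, which proves the assertion.

*Rule (L).* Put $b=\alpha_k/c$ and
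$$h(x)=f(x)-f_k-g_k^T(x-x_k).$$
This function is convex and nonnegative, and $h(x_k)=0$.

The polygonal path $x_k,\dots,x_{k+W}$ has length at least $W\alpha_k/2\ge4b$. Let $P=x_k+4bv$ be its point at arc length $4b$, so that $\|v\|\le1$. By Lemma 2.2, $f(P)\le f_k-4b\gamma_{k+W}$. Hence
$$0\le h(P)\le4b(\gamma_ku_k^Tv-\gamma_{k+W}).$$
Since $\gamma_{k+W}\ge(1-\delta)\gamma_k$, we obtain $u_k^Tv\ge1-\delta$ and
$$\|u_k-v\|^2\le2\delta,\qquad h(P)\le4b\delta\gamma_k. \tag{4}$$
The point $Q=x_k-\frac12cb\,u_k$ lies on $[x_{k-1},x_k]$, because $\alpha_{k-1}\ge\alpha_k/2$. By Lemma 2.2 again,
$$h(Q)\le\tfrac12cb(\gamma_{k-1}-\gamma_k)\le b\delta\gamma_k.$$
Therefore $0\le h\le4b\delta\gamma_k$ on the triangle $\operatorname{conv}\{x_k,P,Q\}$.

Now consider the short segment
$$y(t)=x_k+2b\big(v+t(u_k-v)\big),\qquad -c/9\le t\le1.$$
For $0\le t\le c/9$ we have
$$y(-t)=x_k+\frac{1+t}2(P-x_k)+\frac{4t}c(Q-x_k).$$
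The two coefficients are nonnegative and their sum is at most $1$, so $y(-t)$ lies in the triangle. The other endpoint is $y(1)=x_k+2bu_k$. In particular, the whole segment lies in $\Omega$.

By (L), the derivative of $h$ in the direction $u_k$ is at least $c\gamma_k$ at $x_k+bu_k$. Convexity gives $h(y(1))\ge cb\gamma_k$. Apply Lemma 2.3 to $\varphi=h\circ y$ with $j=\ell$, $a=c/9$, $\Lambda=9/c$, $\epsilon=4b\delta\gamma_k$ and $K=M(2b\|u_k-v\|)^s$. By (4),
$$cb\gamma_k\le\varphi(1)\le C\big(b\delta\gamma_k+Mb^s\delta^{s/2}\big).$$
For sufficiently small $\delta_0$, the first term on the right is absorbed by the left side. Thus
$$M\sigma^{s-1}\le\gamma_k\le CM\alpha_k^{s-1}\delta^{s/2},$$
which is the assertion. □

## 3. GLOBAL CONVERGENCE

Fix $N\ge1$ with $g_N\ne0$. We divide $0,\dots,N-1$ into consecutive *stages*. A stage beginning at $i$ consists of all $k\in[i,N-1]$ with $\gamma_k\ge(1-\delta_0)\gamma_i$. Let $S$ be the set of first indices of the stages. From one element of $S$ to the next, the gradient norm is multiplied by less than $1-\delta_0$. Hence
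$$|S|\le1+\delta_0^{-1}\log(\gamma_0/\gamma_N). \tag{5}$$
For $k<N$, define
$$\sigma_k=\min\{R,(c_1\gamma_k/M)^{1/(s-1)}\},\qquad w_k=\min\{1,\alpha_k/\sigma_k\}.$$

**Theorem 3.1.** *If (H1) and (H2) hold and $g_N\neq0$, then*
$$N\le C\Big\{1+\log\frac1{w_0}+\log\frac{\gamma_0}{\gamma_N}+\sum_{i\in S}\Big(\frac{MR_i^{s-1}}{\gamma_i}\Big)^{1/\theta}\Big\}. \tag{6}$$

*Proof.* Call $k$ *short* if $w_k<1$, and *long* otherwise.

*Short indices.* Apply Lemma 2.4 with $a=\min\{\alpha_k,\sigma_{k+1}\}$. Since $\sigma_{k+1}\le\sigma_k$, we have $a/\sigma_{k+1}\ge w_k$. Consequently
$$w_{k+1}\ge c_1w_k\gamma_{k+1}/\gamma_k,\qquad k\le N-2. \tag{7}$$
If $k$ and $k+1$ belong to the same stage, then $\delta_0\le c_1/3$ gives the stronger bound
$$w_{k+1}\ge\min\{1,2w_k\}.$$
Thus, in a stage $\{i,\dots,i'\}$, the short indices come first and their number is at most $1+\log_2(w_{i'}/w_i)$. Sum over the stages, using (7) between consecutive stages. The total number of short indices is at most
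$$|S|\big(1+\log_2(1/c_1)\big)+\log_2(1/w_0)+\log_2(\gamma_0/\gamma_N).$$
By (5), this is covered by the first three terms of (6).

*Long indices.* Consider a stage beginning at $i$. Its long indices form an interval $I$. Suppose that $m=|I|\ge1$, and put
$$\sigma=\big(c_1\gamma_i/(2M)\big)^{1/(s-1)}.$$
For $k\in I$ we have $\sigma_k\le\alpha_k<R$ and $\gamma_k\ge\gamma_i/2$. Hence $\alpha_k\ge\sigma$ and $M\sigma^{s-1}\le c_1\gamma_k$.

By Lemma 2.2, the last radius in $I$ is at most $R_i$, and the other radii sum to at most $2(f_i-f^*)/\gamma_i\le2R_i$. It follows that at least $m/2$ indices $j\in I$ satisfy
$$\alpha_j\le A:=6R_i/m.$$

Let $V$ be the set of $k\in I$ such that $\alpha_j\ge\alpha_k/2$ for all $j\in I$ with $|j-k|\le W$. We claim that
$$\sum_{k\in V}(\sigma/\alpha_k)^\beta\le C. \tag{8}$$
At most $W+1$ indices of $V$ have $k-1\notin I$ or $k+W\notin I$, and each contributes at most $1$. For every other index, Lemma 2.5 bounds the term by $C\log(\gamma_{k-1}/\gamma_{k+W})$. These logarithms sum to at most $(W+1)\log2$. This proves (8).

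Start at any $j\in I$ with $\alpha_j\le A$. As long as the current index is not in $V$, move to an index of $I$ within distance $W$ whose radius is less than half the current one. The process ends at some $k\in V$ with
$$\alpha_k\le A,\qquad |k-j|\le W\log_2(A/\alpha_k).$$
Such a $k$ is therefore reached from at most $1+2W\log_2(A/\alpha_k)\le C(A/\alpha_k)^\beta$ starting indices. By (8),
$$\frac m2\le C\Big(\frac A\sigma\Big)^\beta=C\Big(\frac{6R_i}{m\sigma}\Big)^\beta.$$
Hence
$$m\le C(R_i/\sigma)^{\beta/(1+\beta)}\le C(MR_i^{s-1}/\gamma_i)^{1/\theta}.$$
Summing over the stages proves (6). □

**Corollary 3.2.** *If (H1) and (H2) hold, then $g_k\to0$ and $\{x_k\}$ converges to a solution of (1).*

*Proof.* Suppose that the algorithm does not terminate. If the nonincreasing sequence $\gamma_N$ had a positive limit, the right side of (6) would be bounded as $N\to\infty$, which is impossible. Every cluster point is therefore a solution, and part 3 of Lemma 2.2 gives convergence of the whole sequence. □

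## 4. CONVERGENCE RATE

Put $\rho=\gamma_0/\alpha_0$. If the gradient is $L$-Lipschitz, either rule gives $\rho\le L/c^2$.

**Theorem 4.1.** *Assume (H1) and (H2). Let $\theta=(3s-2)/2$ under (L), where $s>1$, and $\theta=2s-3$ under (Q), where $s>2$. Then, for all $N\ge1$,*
$$\frac{f_N-f^*}{R}\le\|g_N\|\le\frac{CMR^{s-1}}{N^{\theta}}+3\rho R\,e^{-N/C}. \tag{9}$$
*Under (L) with $s\le2$, the exponential term can be omitted.*

*Proof.* We may assume that $g_N\ne0$. The first inequality follows from Lemma 2.2. The numbers $\gamma_i$, $i\in S$, decrease geometrically and are at least $\gamma_N$. Since $R_i\le R$, the sum in (6) is at most $CY^{1/\theta}$, where $Y=MR^{s-1}/\gamma_N$. Also $w_0\ge\alpha_0/R$. Thus
$$N\le C\big\{1+\log(\rho R/\gamma_N)\big\}+CY^{1/\theta}.$$
One of the two summands is at least $N/2$. Solving for $\gamma_N$ in each case gives (9).

If $s\le2$, then (L) and (H2) give $c\gamma_0\le M(\alpha_0/c)^{s-1}$, so $w_0\ge c^{s/(s-1)}$. Moreover $\gamma_0\le MR^{s-1}$, so $1\le\gamma_0/\gamma_N\le Y$. Every term of (6) is then at most $CY^{1/\theta}$. □

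**Corollary 4.2.** *Assume (H1), and use either rule.*

1. *If $f\in C^\infty$, then $\|g_N\|$ and $f_N-f^*$ decrease faster than every power of $1/N$.*
2. *If $f$ is a polynomial of degree $d$, then $\|g_N\|\le3\rho Re^{-N/C}$, where $C$ depends only on $d$ and $c$.*

*Proof.* In the first case, (H2) holds for every integer $s\ge3$, because $\Omega$ is compact. In the second case $d\ge2$, and (H2) holds with $s=d+1$ and every $M>0$. Let $M\to0$ in (9). □

Neither statement requires a nonsingular Hessian at the solution. The algorithm also benefits from a growth condition, without restarts.

**Theorem 4.3.** *Assume (H1) and (H2). Suppose that $f(x)-f^*\ge\lambda\operatorname{dist}(x,X^*)^s$ on the level set, for some $\lambda>0$. If $g_N\ne0$, then*
$$N\le C\log\frac R{\alpha_0}+C\Big(1+\Big(\frac M\lambda\Big)^{1/\theta}\Big)\Big(1+\log\frac{\gamma_0}{\gamma_N}\Big).$$
*Under (L) with $s\le2$, the first term can be omitted. In particular, if $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, then (L) gives*
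$$\|g_N\|\le3\|g_0\|\exp\big(-N\sqrt{\mu/L}\,/C\big).$$

*Proof.* We have $\lambda R_i^s\le f_i-f^*\le\gamma_iR_i$. Each term of the sum in (6) is therefore at most $(M/\lambda)^{1/\theta}$. Now use (5) and the bounds on $w_0$ from the preceding proof. For the last statement, take $s=\theta=2$, $M=L$ and $\lambda=\mu/2$. □

Steepest descent with exact line search selects its step length in the same way. Its worst-case iteration count is proportional to $L/\mu$ rather than $\sqrt{L/\mu}$ [5].

## 5. WORST-CASE EXAMPLES

As in the examples of Cartis, Gould and Toint [4], we prescribe the iterates and then build a function that produces them. Smoothing a maximum of affine functions is also a standard device for lower bounds.

Fix an even $C^\infty$ probability density $\chi$ supported in $[-1/8,1/8]$, with its maximum at $0$. Then $\chi(0)\ge4$. We shall use the elementary implication
$$\|D^\ell f\|\le K,\quad\|D^{\ell+1}f\|\le K\Lambda\quad\Longrightarrow\quad\text{(H2) holds with }M=2K\Lambda^\nu, \tag{10}$$
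where the bounds on the left hold on the whole space.

**Theorem 5.1.** *For every $N\ge1$ there are $f\in C^\infty(\mathbb R^2)$ and $x_0$ satisfying (H1) with the following property. For every $s>1$, (H2) holds with a constant $M$ such that Algorithm (E), with the exact line search radius, satisfies*
$$f_N-f^*\ge C^{-1}MR^sN^{-(3s-2)/2}.$$

*Proof.* Put $\varepsilon=1/(400N)$ and $\omega(Z)=(1-4\varepsilon)\max\{|Z|-3,0\}$. For $0\le j\le2N$, define
$$b_j=1-\frac j{4N},\qquad T_j(t)=-b_jt-\frac{j^2}{8N},$$
$$A_j(t,Z)=T_j\big(t+2\varepsilon(-1)^jZ-\omega(Z)\big).$$
Since $1/2\le b_j\le1$, the function
$$F_0(t,Z)=\max\{A_0,\dots,A_{2N},\ t-6N\}$$
is convex and $2$-Lipschitz. Let $F$ be its convolution with $\chi(t)\chi(Z)$, and set
$$f(t,z)=F(t,z/\sqrt\varepsilon).$$
Every derivative of $F$ of positive order is bounded independently of $N$. By (10), we may take $M=CN^{s/2}$.

We first show that, for $0\le k\le2N$,
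$$F_0=A_k\quad\text{when } |t-k|\le\tfrac16,\ |Z|\le3+\tfrac16. \tag{11}$$
On this rectangle, $t'=t-\omega(Z)$ satisfies $|t'-k|\le1/3$. For $j\ne k$,
$$T_k(t')-T_j(t')=\frac{(t'-j)^2-(t'-k)^2}{8N}\ge\frac1{24N}>14\varepsilon.$$
For every $j$ we have $|A_j-T_j(t')|\le7\varepsilon$, so $A_k\ge A_j$. Also $A_k\ge A_0\ge-2N-1>t-6N$. This proves (11).

Let $\tilde\omega=\omega*\chi$. It is even, vanishes near $\pm1$, and satisfies $\tilde\omega'(3)=\frac12-2\varepsilon$ and $\tilde\omega''(3)>0$. By (11),
$$F(t,Z)=T_k\big(t+2\varepsilon(-1)^kZ-\tilde\omega(Z)\big)\quad\text{when }|t-k|\le\tfrac1{24},\ |Z|\le3+\tfrac1{24}. \tag{12}$$

For $0\le k\le2N$, define
$$x_k=(k,(-1)^k\sqrt\varepsilon),\qquad e_k=(1,2(-1)^k\sqrt\varepsilon).$$
We verify that these points are the iterates. By (12), $\nabla f(x_k)=-b_ke_k$. For $k<2N$ and $\xi$ near $1$, formula (12) with index $k+1$ gives
$$f(x_k+\xi e_k)=T_{k+1}\big(k+\xi-2\varepsilon(1+2\xi)-\tilde\omega(1+2\xi)\big).$$
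At $\xi=1$ its first derivative is zero and its second derivative is positive. By convexity, the line search has a unique solution, and $\alpha_k=\|e_k\|=\|e_{k+1}\|$.

The point $x_{k+1}=x_k+e_{k+1}$ thus lies on the boundary of the trust region. The negative gradient there is a positive multiple of the outer normal. Hence $x_{k+1}$ is the unique solution of Step 2.

By Lemma 2.2, $f_N-f^*\ge f_N-f_{2N}\ge N/2$. To bound $R$, note that $f(x_0)=-2\varepsilon<0$ and that Jensen's inequality gives
$$F\ge F_0\ge\max\{t-6N,\ -t+|Z|/2-3\}.$$
The level set therefore lies in $\{-3\le t\le6N,\ |z|\le N\}$. So (H1) holds and $R\le7N$. Finally, $MR^sN^{-(3s-2)/2}\le CN$, which proves the theorem. □

**Theorem 5.2.** *For every $N\ge1$ there are $f\in C^\infty(\mathbb R)$ and $x_0$ satisfying (H1) with the following property. For every $s>2$, (H2) holds with a constant $M$ such that Algorithm (E), with $\alpha_k=\|g_k\|^3/g_k^TH_kg_k$, satisfies*
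$$f_N-f^*\ge C^{-1}MR^sN^{-(2s-3)}.$$
*The same lower bound holds for Algorithm (A) of [14] with $B_k=H_k$.*

*Proof.* Put $\varepsilon=1/(N\chi(0))\le1/(4N)$ and $\zeta=(2-\varepsilon)/(2+\varepsilon)$. Take $x_0=0$, $f(0)=0$, $f'(0)=-1$ and
$$f''(x)=\sum_{k=0}^N\zeta^k\frac{\chi(N(x-k))}{\chi(0)}+2\chi(x-2N-1).$$
The bumps have disjoint supports, so (10) allows $M=CN^{s-2}$.

The bump at $k$ has mass $\varepsilon\zeta^k$, and $\varepsilon(1+\zeta)/2=1-\zeta$. Hence
$$f'(k)=-\zeta^k,\qquad f''(k)=\zeta^k,\qquad0\le k\le N.$$
On $[0,2N]$ we have $f'\le-1+(N+1)\varepsilon\le-1/2$, while $f'\ge1$ on $[2N+2,\infty)$. Thus (H1) holds and $R\le4N$.

It follows by induction that $x_k=k$ and $\alpha_k=1$ for $k\le N$. Therefore $f_N-f^*\ge N/2$, while $MR^sN^{-(2s-3)}\le CN$.

The quadratic model gives the same steps. Its predicted reduction is $\zeta^k/2\le1/2$ and the actual reduction is at least $1/2$, so Algorithm (A) accepts each of them. □

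In both examples $\rho=1$, $R=O(N)$ and $\|g_N\|\ge1/2$. The exponential term in (9) is then negligible for large $N$. Hence the first term of (9) is sharp up to its constant.

**Example 5.3.** The direction $q_k=-g_k$ cannot be replaced by an arbitrary direction satisfying the angle condition $-g_k^Tq_k\ge\tau\|g_k\|\|q_k\|$ of [14]. For $0<\tau<1$, take
$$f(t,z)=\tfrac12(\lambda t^2+z^2),\quad\lambda=\frac{1-\tau^2}{2N},\quad x_0=(1,0),\quad q_k=(-\tau,\sqrt{1-\tau^2}).$$
At a point $(t,0)$ with $t>0$, the angle condition holds. The exact line search along $q_k$ has length
$$\frac{\tau\lambda t}{\lambda\tau^2+1-\tau^2}\le\frac t{2N},$$
and this is also the radius (2). The iterates stay on the axis, and $t\ge1/2$ after $N$ steps. Hence $f_N-f^*\ge(1-\tau^2)/(16N)$, although $R=1$, $\rho\le1/\tau$, and the Hessian is constant with norm one.

## 6. CONCLUSIONS AND FUTURE RESEARCH

For convex objectives and exact models, we have determined the worst-case rates of two adaptive radii computed along the negative gradient. The line search radius has exponent $(3s-2)/2$ for every $s>1$. The explicit radius of [14] with the exact Hessian has exponent $2s-3$ for every $s>2$. In the worst case the line search is therefore better for $2<s<4$, and the explicit formula is better for $s>4$.

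Our upper bounds rely on the fact that each new gradient is parallel to the preceding step. It remains to determine how much model error, or how much inexactness in the subproblem, is compatible with these rates. The same question can be asked for the radius updates compared in [11].
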